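# Global Observability of Attitude and Gyro Bias from Two Scalar Measurements under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two scalar measurements are known to allow local estimation of attitude and a constant gyro bias when they share a body axis, the attitude alone is uniformly observable, and the angular velocity is persistently exciting in three dimensions. This paper weakens that hypothesis and solves the corresponding global problem, for constant sensing directions, non-collinear inertial references, and bounded, uniformly continuous angular velocity. For a shared axis, and for motions that are uniformly analytic or satisfy a finite-order contact condition, we give necessary and sufficient conditions for uniform observability, both of the linearization and globally on $\mathbf{SO}(3)\times\mathbb R^3$. Sufficient conditions are given for other motions. In particular, sinusoidal rocking about a single axis oblique to the sensor axis gives global observability. For distinct sensor axes, persistent excitation of the polynomials of any given degree in the angular velocity is insufficient even locally, whereas that of a fixed finite family of polynomials in attitude and angular velocity is sufficient globally. Under the global conditions, a globally minimized moving-horizon cost recovers attitude and bias exactly from noise-free data, with no initial guess and no bound on the bias.

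**Index Terms.** Uniform observability, scalar measurements, gyro bias, global observability.

## I. Introduction

Attitude estimators integrate a biased gyroscope and correct the drift with observations of known directions. With two complete vector observations, attitude and bias can be estimated almost globally on $\mathbf{SO}(3)$ [2], or globally in an ambient space [3]. When channels fail, or a sensor delivers only one projection, the missing information must come from the motion. One then needs to know which motions supply it.

For complete vectors and an unbiased gyro, this question was studied in [4], and an exact distinguishability condition appears in [5]. Bias estimation from one complete vector is treated in [6], [7]. The scalar-measurement model was introduced in [8], without bias. Melis *et al.* [1] added the bias and proved local exponential stability of a Riccati observer [9] under uniform observability of the linearization. Their explicit result for two scalars [1, Corollary 2] assumes a shared body axis, uniform observability of the attitude alone, and persistent excitation of all three angular rates.

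Later work [10] gives a constant-gain filter for an unbiased gyro. Under excitation, it converges almost globally with three references, and from a restricted region with two scalars. The exact linear criteria of [11] concern constant state matrices and cascades with a time-invariant measured subsystem. In the present problem, both the coupling and the output matrix vary in time.

This paper improves [1, Corollary 2] in three respects. Throughout, the directions are constant, the two references are non-collinear, and the angular velocity is bounded and uniformly continuous.

1. **Exact local condition** (Theorem 1). For a shared axis, excitation about that axis is unnecessary. For regular motions (Definition 3), uniform observability holds exactly when the transverse angular rate is persistently non-constant.
2. **Exact global conditions** (Theorem 2). For a shared axis and regular or uniformly analytic motions, there are exactly three obstructions to uniform global observability. Each involves only the angular velocity. The hypotheses of [1, Corollary 2] do not exclude all of them.
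3. **Distinct axes** (Theorems 3 and 4). We give sufficient conditions for local and global observability. We also show that the statement of [1, Corollary 2] becomes false for every pair of non-collinear sensor axes.

Section II sets out the model and relates observability to estimation. Section III states the results, Section IV gives examples, and Section V concludes. Proofs are in the Appendix.

## II. Preliminary Material

### A. Notation

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $x^\times y=x\times y$.
- $Z(\theta):=\exp(\theta e_3^\times)$. The conjugate of $w\in\mathbb C$ is $w^*$.
- A nonnegative function $D$ of time intervals is *persistent* if there are $\delta,\mu>0$ with $D([t,t+\delta])\ge\mu$ for all $t\ge0$.
- A scalar or vector signal $x$ is *persistently exciting* (PE) if $I\mapsto\min_{|q|=1}\int_I(q^\top x)^2ds$ is persistent. In $\mathbb R^3$ this is the strong persistence of excitation of [1].

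### B. System Equations and Measurements

The attitude $R\in\mathbf{SO}(3)$, the gyro reading $\Omega_y$ and the outputs satisfy

$$
\dot R=R\Omega^\times,\qquad \Omega_y=\Omega+d,\qquad \dot d=0,\qquad y_i=a_i^\top R^\top b_i,\quad i=1,2. \tag{1}
$$

We write $y=Y(R)$ and call $(R,\Omega)$ the *motion*.

**Standing assumptions.** The vectors $a_i,b_i\in\mathbb S^2$ are known and constant, $b_1\times b_2\neq0$, and $\Omega$ is bounded and uniformly continuous on $[0,\infty)$.

### C. Local and Global Observability

The linearized error system, denoted $(A^\star,C^\star)$ in [1], is

$$
\dot z=Rv,\qquad \dot v=0,\qquad \tilde y_i=(Ra_i\times b_i)^\top z. \tag{2}
$$

**Definition 1.** The motion is *uniformly observable* (UO) if there are $\delta,\mu>0$ such that every solution of (2) satisfies

$$
\int_t^{t+\delta}|\tilde y|^2ds\ge\mu\big(|z(t)|^2+|v|^2\big),\qquad t\ge0 .
$$

It is *attitude-UO* if this holds for the solutions with $v=0$. The latter is the hypothesis of [1, Lemma 1].

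A *candidate* is a pair $(\hat R,c)$ with $c\in\mathbb R^3$ constant, $\hat R(s)\in\mathbf{SO}(3)$, and $\dot{\hat R}=\hat R(\Omega+c)^\times$. It is the trajectory obtained by integrating the gyro with the bias guess $\hat d=d-c$. Its error is

$$
E(s):=\big(\|\hat R(s)-R(s)\|^2+|c|^2\big)^{1/2}.
$$

Since $\tilde R:=\hat RR^\top$ satisfies $\dot{\tilde R}=\tilde R(Rc)^\times$, we have

$$
E(s)\le(1+|s-t|)E(t)\qquad\text{for all }s,t. \tag{3}
$$

The same bound holds for $|(z,v)|$ along (2).

**Definition 2.** The motion is *uniformly globally observable* (UGO) if there are $\delta,\mu>0$ such that every candidate satisfies

$$
\int_t^{t+\delta}|Y(\hat R)-Y(R)|^2ds\ge\mu\min\{1,E(t)^2\},\qquad t\ge0. \tag{4}
$$

Neither the attitude error nor $c$ is restricted in (4). UGO implies UO, by Lemma 1 in the Appendix.

### D. From Observability to Estimation

The observer of [1] is

$$
\begin{aligned}
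&\dot{\hat R}=\hat R(\Omega_y-\hat d)^\times+\Delta_R^\times\hat R,\qquad \dot{\hat d}=-\Delta_d,\qquad (\Delta_R,\Delta_d)=-PC^\top Q\,(Y(\hat R)-y),\\
&\dot P=AP+PA^\top-PC^\top QCP+V,\qquad A=\begin{bmatrix}0&\hat R\\0&0\end{bmatrix},
\end{aligned}\tag{5}
$$

where $C$ has rows $[\,a_i^\top\hat R^\top b_i^\times\ \ 0\,]$. We take $Q$, $V$ and $P(0)$ constant, symmetric and positive definite.

**Proposition 1** ([1, Proposition 1], after [9]). *If the motion is UO, then $(\hat RR^\top,d-\hat d)=(I_3,0)$ is locally exponentially stable for (5).*

UO is also necessary at the linear level. Suppose a bounded gain $K(t)$ makes $A^\star-KC^\star$ uniformly exponentially stable. For $x=(z,v)$ solving (2), variation of constants gives

$$
|x(t+\delta)|\le Me^{-\lambda\delta}|x(t)|+M'\|\tilde y\|_{L^2(t,t+\delta)}.
$$

Since $|x(t)|\le(1+\delta)|x(t+\delta)|$, UO follows for large $\delta$.

UGO plays the same role for moving-horizon estimation, in the manner of Michalska and Mayne [12]. Let $\Omega_m$ and $y_m$ be measurable signals within $\varepsilon\ge0$ of $\Omega_y$ and $y$ at all times. Given $t\ge\delta$ and $(R_0,\hat d)\in\mathbf{SO}(3)\times\mathbb R^3$, solve $\dot{\hat R}=\hat R(\Omega_m-\hat d)^\times$ from $\hat R(t-\delta)=R_0$, and set

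$$
J(R_0,\hat d):=\|Y(\hat R)-y_m\|_{L^2(t-\delta,t)} .
$$

**Proposition 2.** *Assume (4), and put $L:=1+2\sqrt\delta\,(1+\sqrt2\,\delta)$. If $L\varepsilon<\sqrt\mu$, then every pair with $J\le\inf J+\varepsilon$ satisfies*

$$
\big(\|\hat R(t)-R(t)\|^2+|\hat d-d|^2\big)^{1/2}\le\Big(\delta+\frac{(1+\delta)L}{\sqrt\mu}\Big)\varepsilon .
$$

*In particular, for $\varepsilon=0$ the estimate is exact for all $t\ge\delta$.*

The proof is in Appendix B.

**Remark 1.** The minimization is six-dimensional and nonconvex. If a bound on $|d|$ is known, a finite grid achieves any positive tolerance, because $J$ is Lipschitz. With noise-free data and a sufficiently fine grid, one search on $[0,\delta]$ therefore initializes (5) inside its basin of exponential convergence.

## III. Observability Analysis

### A. Shared sensor axis

Let $a_1=a_2=a$; the case $a_2=-a_1$ differs only in the sign of $y_2$. Choose body coordinates with $a=e_3$, and define

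$$
\omega:=\Omega_1+\mathrm i\Omega_2,\qquad n:=\frac{b_1\times b_2}{|b_1\times b_2|},\qquad u:=Ra,\qquad h:=n^\top u .
$$

The outputs determine the projection of $u$ onto the plane of the references. They therefore determine $u$ up to the sign of $h$. Note that $|\dot u|=|\omega|$.

**Definition 3.** The motion is *regular* if, for some $r\ge1$, the signals $\Omega,\dots,\Omega^{(r-1)}$ are bounded and uniformly continuous and

$$
\liminf_{t\to\infty}\ \sum_{j=0}^r|h^{(j)}(t)|>0 .
$$

It is *uniformly analytic* if there is $M$ with $|\Omega^{(j)}(t)|\le M^{j+1}j!$ for all $j$ and $t$.

Regularity says that the sensor axis has contact of bounded order with the plane of the references. It holds with $r=1$ if the axis stays away from that plane or crosses it uniformly transversally. Every finite sum of sinusoids $\Omega$ gives a uniformly analytic motion.

The following four types of angular velocity govern the analysis. Each $D_j(I)$ measures the deviation from type T$j$ on an interval $I$. All lines are affine.

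| Type | Description | $D_j(I)$ |
|---|---|---|
| T1 | $\omega$ is constant | $\inf_{w\in\mathbb C}\int_I\lvert\omega-w\rvert^2ds$ |
| T2 | $\Omega$ stays on a line $\mathcal L$ whose direction is orthogonal to $a$ | $\inf_{\mathcal L}\int_I\operatorname{dist}(\Omega,\mathcal L)^2ds$ |
| T3 | $\omega=e^{-\mathrm i\theta}\omega^*$ for some $\theta$ with $\dot\theta-2\Omega_3$ constant | $\inf_\theta\int_I\lvert\omega-e^{-\mathrm i\theta}\omega^*\rvert^2ds$ |
| T4 | $\omega$ stays on a line $\mathcal L\subset\mathbb C$ | $\inf_{\mathcal L}\int_I\operatorname{dist}(\omega,\mathcal L)^2ds$ |

When $\omega$ does not vanish, T3 means that $\Omega_3+\frac{d}{dt}\arg\omega$ is constant. This is the rate at which the path of $u$ turns on the sphere.

The quantities $D_1$, $D_2$ and $D_4$ are unchanged when a constant is added to $\Omega$, so they can be computed from the raw gyro signal. In fact, $D_1$ and $D_4$ are the trace and the smallest eigenvalue of the unnormalized covariance matrix of the two transverse channels.

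**Theorem 1 (local).** *Let $a_1=a_2$.*

- *(i) If the motion is UO, then $h$ is PE and $D_1$ is persistent.*
- *(ii) A regular motion is UO if and only if $D_1$ is persistent. A uniformly analytic motion is UO if and only if $h$ is PE and $D_1$ is persistent.*
- *(iii) Any motion for which $h$ is PE and $(\Omega_1,\Omega_2)$ is PE is UO.*

The proof is in Appendix C. It also shows that attitude-UO implies that $h$ is PE. Hence (iii) and Proposition 1 contain [1, Corollary 2], with no requirement on $\Omega_3$.

**Theorem 2 (global).** *Let $a_1=a_2$.*

- *(i) If the motion is UGO, then $D_1$, $D_2$ and $D_3$ are persistent.*
- *(ii) A regular or uniformly analytic motion is UGO if and only if $D_1$, $D_2$ and $D_3$ are persistent.*
- *(iii) Any motion for which $D_4$ is persistent is UGO if and only if $D_3$ is persistent.*

The proof, in Appendix D, classifies the trajectories that reproduce the data. Type T1 hides a rotation about the sensor axis. Types T2 and T3 hide a reflection of that axis in the plane of the references.

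**Remark 2.** For uniformly analytic motions, UGO is thus a property of $\Omega$ alone. Whether it holds depends neither on $R(0)$ nor on the non-collinear pair $b_1,b_2$.

### B. Distinct sensor axes

Now let $a_1\times a_2\ne0$. Define

$$
\beta_i:=R^\top b_i,\qquad \Pi_i:=I_3-a_ia_i^\top,\qquad g_i:=a_i\times\beta_i,\qquad h_i:=\det[Ra_i\ \ b_1\ \ b_2],
$$

$$
\varphi:=h_1(\beta_2^\top\Pi_2\Omega)\,g_1-h_2(\beta_1^\top\Pi_1\Omega)\,g_2\in\mathbb R^3 . \tag{6}
$$

**Definition 4.** Let $\mathcal P_{m,N}$ be the space of functions on $\mathbf{SO}(3)\times\mathbb R^3$ given by polynomials of degree at most $m$ in the entries of $R$ and at most $N$ in $\Omega$. A motion is *$(m,N)$-rich* if a basis of $\mathcal P_{m,N}$, evaluated along the motion, forms a PE vector.

Rich motions exist. By analyticity and finite dimension, every nonempty open subset of $\mathbf{SO}(3)\times\mathbb R^3$ contains a finite set on which no nonzero element of $\mathcal P_{m,N}$ vanishes identically. Any smooth periodic motion through these points is $(m,N)$-rich.

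**Theorem 3.** *Let $a_1\times a_2\neq0$.*

- *(i) If $\varphi$ is PE, the motion is UO.*
- *(ii) If the motion is $(8,16)$-rich, it is UGO.*

The proof, in Appendix E, eliminates the unknown attitude from the outputs and their first derivatives. Both hypotheses involve $R$ and $\Omega$ jointly. The next result shows that they cannot be replaced by attitude-UO together with polynomial excitation of $\Omega$.

**Theorem 4.** *For all non-collinear $a_1,a_2$, all non-collinear $b_1,b_2$, and every $N\ge1$, there is a smooth periodic motion that is attitude-UO and $(0,N)$-rich, but is not UO. In particular, its angular velocity is PE.*

The construction is in Appendix F. In [1], the configurations other than the shared-axis pair are regarded as less demanding. Theorem 4 shows that two scalars on distinct axes are an exception.

**Remark 3.** Additional outputs preserve UO and UGO. The sufficient conditions above therefore apply to any sensor suite that contains two constant-direction channels with non-collinear references.

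## IV. Examples

All three examples have a shared axis $a=e_3$.

### A. One axis of rotation suffices

Let $\Omega=\varrho\sin(t)\,\ell$, with $\varrho\ne0$ and $\ell\in\mathbb S^2$. *For every $R(0)$, this motion is UGO if and only if $\ell$ is neither parallel nor orthogonal to $a$.*

The motion is uniformly analytic and $\Omega$ is periodic. By Theorem 2 and Lemma 2 in the Appendix, it suffices to test whether $\Omega$ itself has type T1, T2 or T3.

A parallel axis gives T1, and an orthogonal axis gives T2. For an oblique axis, $\omega$ and $\Omega_3$ are non-constant, which excludes T1 and T2. Since $\omega/\omega^*$ is constant on a dense set, T3 would force $\theta$, and then $\Omega_3$, to be constant. So T3 is excluded too.

### B. The hypotheses of [1] do not give a global result

For $0<|\epsilon|<1$, let $p=(1,0,\epsilon)$ and $R=R(0)\exp(tp^\times)Z(-t)$. Then

$$
\Omega=(\cos t,\ \sin t,\ \epsilon-1),
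$$

which is PE. The vector $u$ runs periodically around a circle that is not a great circle. Hence $u$ is PE, and the motion is attitude-UO because $\tilde y_i=u^\top(b_i\times z)$. All hypotheses of [1, Corollary 2] hold.

However, $\Omega$ has type T3 with $\theta=-2t$. By (10) below, the state

$$
\hat R=(I_3-2nn^\top)\,R\,\operatorname{diag}(-1,1,1)\,Z(-2t),\qquad \hat d=d+2\epsilon a
$$

produces the same $\Omega_y$ and $y$ as $(R,d)$ for all time. No estimator converges for both states, although their biases can be arbitrarily close.

### C. Theorem 1(ii) needs a restriction on the motion

Take a smooth, closed, unit-speed curve $z(t)$ with two main arcs. The first lies on $\mathbb S^2$ and leaves the equator $\mathbb S^2\cap n^\perp$. The second lies in $n^\perp$ and has non-constant absolute curvature. They are joined by pieces of the equator, traversed counterclockwise about $n$.

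Define $R$ by $Re_1=\dot z$, with $Re_3=z$ on the sphere and $Re_3=\dot z\times n$ in the plane. The two definitions agree on the joining pieces.

Then $h$ is PE, and $D_1$ is persistent because $|\omega|=|\dot u|$ is periodic and non-constant. Yet $(z,e_1)$ solves (2) with $\tilde y\equiv0$, so the motion is not UO.

## V. Conclusion

Under suitable excitation, any two constant-direction scalar channels with non-collinear references determine attitude and gyro bias globally. For a shared axis, the local conditions are exact for regular or uniformly analytic motions. The global conditions are exact for these motions and whenever $D_4$ is persistent. For distinct axes the conditions are only sufficient, and the degrees $(8,16)$ are not claimed to be minimal. The global guarantee applies to the moving-horizon estimator. The Riccati observer on its own retains a local guarantee.

## VI. Appendix

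### A. Limit motions

We use the method of limiting equations [13]. A finite-window version appears in the proof of [1, Corollary 2].

A *limit motion* is a locally uniform limit on $\mathbb R$ of $(R,\Omega)(s_k+\cdot)$ with $s_k\to\infty$. By the Arzelà–Ascoli theorem, every such sequence of shifts has a convergent subsequence. The limit satisfies $\dot R=R\Omega^\times$, and we again denote it by $(R,\Omega)$. On a limit motion:

- a *silent solution* is a nonzero solution of (2) with $\tilde y\equiv0$ on $\mathbb R$;
- a *twin* is a candidate $(\hat R,c)\ne(R,0)$ with $Y(\hat R)\equiv Y(R)$ on $\mathbb R$.

**Lemma 1.**

- *(a) UO holds if and only if no limit motion has a silent solution. The same is true of attitude-UO and silent solutions with $v=0$.*
- *(b) UGO implies UO and that no limit motion has a twin.*
- *(c) If UO holds, and no limit motion has a twin or a constant output $Y(R)$, then UGO holds.*

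*Proof.* (a) The inequality in Definition 1 passes to limit motions and excludes silent solutions. If it fails for all $\delta,\mu$, there are $t_k\ge0$ and solutions $x_k=(z_k,v_k)\neq0$ with

$$
\int_{t_k}^{t_k+2k}|\tilde y_k|^2ds\le\frac{|x_k(t_k)|^2}{k(1+k)^2}\le\frac{|x_k(t_k+k)|^2}{k}.
$$

Normalize so that $|x_k(t_k+k)|=1$, and shift time by $t_k+k$. A subsequence converges to a silent solution. The argument preserves the constraint $v=0$.

(b) Inequality (4) passes to limit motions and excludes twins. Next, write $\tilde R(t)=\exp(z(t)^\times)$ with $|z(t)|\le\pi$, and let $\dot z=Rc$. From $\dot{\tilde R}=\tilde R(Rc)^\times$ we obtain $\tilde R=I_3+z^\times+O(E(t)^2)$ on $[t,t+\delta]$. Hence

$$
Y(\hat R)-Y(R)=\tilde y+O(E(t)^2), \tag{7}
$$

with a constant that depends only on $\delta$. Scaling $(z(t),c)$ to zero in (4) gives UO.

(c) Let $\delta_0$ be a window length for UO. By (7), there are $\rho,\mu_0>0$ such that, for all $s\ge0$,

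$$
E(s)\le\rho\quad\Longrightarrow\quad\int_s^{s+\delta_0}|Y(\hat R)-Y(R)|^2\ge\mu_0E(s)^2. \tag{8}
$$

We claim that there are $\delta\ge\delta_0$ and $\mu_1>0$ such that, for all $t\ge0$, the condition $E(t+\delta)\ge\rho$ makes the integral over $[t,t+2\delta]$ at least $\mu_1$. Together with (3) and (8), this gives (4) with window $2\delta$ and $\mu=\min\{\mu_1,\mu_0/(1+\delta)^2\}$.

Suppose the claim fails. Then there are $s_k\ge k$ and candidates $(\hat R_k,c_k)$ with $E_k(s_k)\ge\rho$ whose integrals over $[s_k-k,s_k+k]$ tend to zero. Shift time by $s_k$ and pass to a subsequence along which the shifted motions $(R_k,\Omega_k)$ converge to a limit motion $(R,\Omega)$. Then $Y(\hat R_k)\to Y(R)$ in $L^2_{\rm loc}$. If $(c_k)$ has a bounded subsequence, a further subsequence of the candidates converges to a twin, which is excluded.

We may therefore assume that $|c_k|\to\infty$ and $\ell_k:=c_k/|c_k|\to\ell$. The identity

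$$
\hat R_k\ell_k^\times=\big(\dot{\hat R}_k-\hat R_k\Omega_k^\times\big)/|c_k|
$$

shows that the integral of the bounded function $\hat R_k\ell_k^\times$ over any bounded interval tends to zero. So $\hat R_k\ell_k^\times\rightharpoonup0$ weakly in $L^2_{\rm loc}$.

Moreover, $\frac{d}{ds}(\hat R_k\ell_k)=-\hat R_k\ell_k^\times\Omega_k$, and $\Omega_k$ converges locally uniformly. Hence a subsequence of $\hat R_k\ell_k$ converges pointwise to a constant $q$, and

$$
\hat R_k=\hat R_k\ell_k\ell_k^\top-\hat R_k\ell_k^\times\ell_k^\times\rightharpoonup q\ell^\top .
$$

Since $Y$ is linear in its matrix argument, $Y(R)$ is constant. This is also excluded. ∎

**Lemma 2.** *$D_j$ is persistent if and only if no limit motion has type T$j$ on $\mathbb R$. A continuous vector function of $(R,\Omega)$ is PE if and only if no nontrivial linear combination of its components vanishes identically along a limit motion.*

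*Proof.* In each case the relevant quantity $D(I)$ is the infimum, over a parameter, of the integral of a squared defect. It increases with $I$. It is also continuous under uniform convergence of the motion on $I$. For $D_3$, this is seen by writing $\theta=\theta_0+\lambda s+2\int_0^s\Omega_3$, since the integrand is then continuous in $\Omega$ uniformly in $(\theta_0,\lambda)$. A limit motion with zero defect therefore rules out persistence.

Conversely, if $D$ is not persistent, choose $s_k\ge k$ with $D([s_k-k,s_k+k])\to0$. A resulting limit motion has $D(I)=0$ for every compact $I$. For each integer $m\ge1$, choose a parameter for which the integral over $[-m,m]$ is at most $1/m$.

These parameters have a convergent subsequence. This is clear for unit vectors. The points and lines must meet a fixed ball, because $\Omega$ is bounded. For $D_3$, take $\theta_0\in[0,2\pi]$ and note that the integrand is $2|\omega|^2-2\operatorname{Re}(\omega^2e^{\mathrm i\theta})$. The Riemann–Lebesgue lemma keeps $\lambda$ bounded unless $\omega\equiv0$, in which case T3 already holds.

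The limiting parameter has zero defect on $\mathbb R$. ∎

**Lemma 3.** *A uniformly analytic motion for which $h$ is PE is regular.*

*Proof.* Otherwise there are $s_k\ge k$ with $\sum_{j\le k}|h^{(j)}(s_k)|<1/k$. Along a subsequence, the shifted motions converge together with all their derivatives. The limit inherits the derivative bounds on $\Omega$, so $\Omega$, $R$ and $h$ are analytic. The function $h$ and all its derivatives vanish at $0$, so $h\equiv0$. This contradicts Lemma 2. ∎

### B. Proof of Proposition 2

For a pair $(R_0,\hat d)$, let $(\hat R^0,d-\hat d)$ be the candidate with $\hat R^0(t-\delta)=R_0$. Put $J^0:=\|Y(\hat R^0)-y\|_{L^2(t-\delta,t)}$.

The inputs driving $\hat R$ and $\hat R^0$ differ by at most $\varepsilon$. Differentiating $\hat R\hat R^{0\top}$ gives $\|\hat R-\hat R^0\|\le\delta\varepsilon$ on the window, whatever $\hat d$ is. Hence $|J-J^0|\le\sqrt\delta(1+\sqrt2\delta)\varepsilon$.

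The true pair has $J^0=0$, so the selected pair has $J^0\le L\varepsilon<\sqrt\mu$. By (4), $E(t-\delta)\le L\varepsilon/\sqrt\mu$. Apply (3) and add $\delta\varepsilon$. ∎

### C. Proof of Theorem 1

By Lemmas 1 and 2, we may work on limit motions.

*(i)* If $h\equiv0$, then $(z,v)=(b_1,0)$ is silent, so even attitude-UO fails. If $\omega$ is constant, then so is $\Omega\times a$, and $(z,v)=(u,\Omega\times a)$ is silent.

For the remaining parts, suppose $(z,v)$ is silent, and put $v_\perp:=v-v_3a$. The vector $u\times z$ is orthogonal to $b_1$, $b_2$ and $u$. Where $h\ne0$, these three vectors are independent, so $z=\alpha u$ with $\alpha:=u^\top z$. Differentiating there gives

$$
\dot\alpha=v_3,\qquad \alpha\,\Omega\times a=v_\perp . \tag{9}
$$

*(ii)* If the motion is regular, each limit motion has $\Omega\in C^{r-1}$ and $h\in C^r$, and every zero of $h$ has order at most $r$. The zeros are therefore isolated. By continuity, $z=\alpha u$ and (9) hold on $\mathbb R$. Also $\alpha\not\equiv0$, since the solution is nonzero.

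If $v_3=0$, then $\alpha$ is a nonzero constant, so $\omega$ is constant. If $v_3\neq0$, then $\alpha$ vanishes at exactly one time. This gives $v_\perp=0$ and then $\omega\equiv0$. Both cases have type T1, so persistence of $D_1$ implies UO.

The analytic case follows from Lemma 3, and necessity is (i).

*(iii)* We first show that $v_\perp^\top\Omega\equiv0$, following the argument of [1]. On $\{h\ne0\}$, this follows from (9).

On an open interval where $h=0$, the relation $u\times z\parallel n$ gives $n^\top z=0$. Differentiating $n^\top z=n^\top u=0$ shows that $R^\top n$ is orthogonal to $a$, $v$ and $\Omega\times a$. Hence $\Omega-\Omega_3a$ is parallel to $R^\top n$, while $v_\perp$ is orthogonal to it. So $v_\perp^\top\Omega=0$ there too.

The identity thus holds on a dense set, and hence everywhere. Since $(\Omega_1,\Omega_2)$ is PE, we obtain $v_\perp=0$ and $\omega\not\equiv0$. We now use the following fact.

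> (∗) If $\omega\not\equiv0$ on $\mathbb R$, then $\omega\not\equiv0$ on each component $I$ of $\{h\ne0\}$.

Indeed, otherwise $h$ is a nonzero constant on $I$. Then $I$ has no finite endpoint, so $I=\mathbb R$.

Since $h$ is PE, such a component exists. By (∗) and (9), $\alpha=0$ on a subinterval of it. There $z=0$, and hence $v=0$, a contradiction. ∎

### D. Proof of Theorem 2

Put $S:=I_3-2nn^\top$ and $F:=\operatorname{diag}(-1,1,1)$. For a candidate, write $\hat u:=\hat Ra$, $\hat h:=n^\top\hat u$ and $c_\perp:=c_1+\mathrm ic_2$. The outputs agree at a given time exactly when $\hat u\in\{u,Su\}$.

On an interval where $\hat u=u$, we have $\hat R=RZ(\theta)$ for a $C^1$ function $\theta$. On an interval where $\hat u=Su$, we have $\hat R=SRFZ(\theta)$.

The rotation $SRF$ has body angular velocity $-F\Omega=(\Omega_1,-\Omega_2,-\Omega_3)$. Right multiplication by $Z(\theta)$ multiplies the transverse rate by $e^{-\mathrm i\theta}$ and adds $\dot\theta$ to the axial rate. The equation $\dot{\hat R}=\hat R(\Omega+c)^\times$ is therefore equivalent to

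$$
\begin{aligned}
&\text{direct, }\hat R=RZ(\theta): &&\omega+c_\perp=e^{-\mathrm i\theta}\omega, &&\dot\theta=c_3;\\
&\text{mirror, }\hat R=SRFZ(\theta): &&\omega+c_\perp=e^{-\mathrm i\theta}\omega^*, &&\dot\theta=2\Omega_3+c_3 .
\end{aligned}\tag{10}
$$

We record two observations about limit motions.

- If $h\equiv0$, then $(R,0)$ itself has the mirror form, so T3 holds. Thus persistence of $D_3$ implies that $h$ is PE.
- If the output is constant, then $u$ is constant by continuity. So $\omega\equiv0$, and T3 holds. Thus persistence of $D_3$ excludes constant outputs.

*(i)* UGO implies UO. By Theorem 1(i), $D_1$ is persistent and no limit motion has $h\equiv0$. Every solution of the mirror equations on $\mathbb R$ therefore gives a twin.

Type T3 provides such a solution with $c_\perp=0$. In type T2, $\Omega_3$ is constant and $\omega$ is fixed by the reflection of $\mathbb C$ in some line. That reflection has the form $w\mapsto e^{-\mathrm i\theta}w^*-c_\perp$ with constants $\theta$ and $c_\perp$. Taking $c_3=-2\Omega_3$ again solves the mirror equations. Lemma 1(b) excludes both types.

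*(ii)* Let $D_1$, $D_2$ and $D_3$ be persistent. By the first observation and Lemma 3, we may assume that the motion is regular. Theorem 1(ii) gives UO. By Lemma 1(c) and the second observation, it remains to exclude twins.

A twin has $\hat h\in C^r$ and $|\hat h|=|h|$. Let $s_0$ be a zero of $h$, of order $m\le r$. Then $\hat h=O(|s-s_0|^m)$, and Taylor's formula shows that $\hat h/h$ has a two-sided limit at $s_0$. This ratio takes only the values $\pm1$, so it is constant on $\mathbb R$. One line of (10) therefore holds on all of $\mathbb R$. There are four cases.

1. *Direct, $c_3\ne0$.* Here $e^{\mathrm i\theta}=1$ exactly on a nonempty discrete set. Evaluating on that set gives $c_\perp=0$, and evaluating off it gives $\omega\equiv0$. This is T1.
2. *Direct, $c_3=0$.* Here $\theta$ is constant, and $e^{\mathrm i\theta}\ne1$ because $(\hat R,c)\ne(R,0)$. So $\omega=c_\perp/(e^{-\mathrm i\theta}-1)$. This is T1.
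3. *Mirror, $c_\perp=0$.* This is T3.
4. *Mirror, $c_\perp\neq0$.* The equality $|\omega+c_\perp|=|\omega|$ confines $\omega$ to a line that misses the origin. It can be rewritten as $\omega+c_\perp=-(c_\perp/c_\perp^*)\,\omega^*$. Comparison with (10) shows that $\theta$ is constant, so $\Omega_3=-c_3/2$. This is T2.

All four cases are excluded by Lemma 2.

*(iii)* Necessity is (i). Let $D_3$ and $D_4$ be persistent. Then $h$ and $(\Omega_1,\Omega_2)$ are PE, so Theorem 1(iii) gives UO. Again it remains to exclude twins.

The $C^1$ functions $h$ and $\hat h$ have equal moduli, and so do their derivatives. This is clear where $h\neq0$, and follows from difference quotients at the zeros. Hence $|\dot{\hat u}|=|\dot u|$, that is, $|\omega+c_\perp|=|\omega|$. Since T4 is excluded, $c_\perp=0$ and $\omega\not\equiv0$. (Norm identities are used in a similar way in [14].)

Suppose $\hat h=h$ on some component of $\{h\ne0\}$. On that component, $(e^{-\mathrm i\theta}-1)\omega=0$. By (∗), $e^{\mathrm i\theta}=1$ on a subinterval. Then $c=0$ and $\hat R=R$ there, and hence everywhere by uniqueness of solutions. This is not a twin.

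Consequently $\hat h\equiv-h$. The mirror equations then hold on $\mathbb R$ with $c_\perp=0$, which is the excluded type T3. ∎

### E. Proof of Theorem 3

*(i)* Let $(z,v)$ be silent on a limit motion. Put

$$
\zeta:=R^\top z,\qquad q_i:=(\Omega\times a_i)\times\beta_i,\qquad \xi:=g_1\times g_2 .
$$

The equations $\tilde y_i=0$ and their derivatives read

$$
g_i^\top\zeta=0,\qquad q_i^\top\zeta+g_i^\top v=0. \tag{11}
$$

The identity $(x\times\beta)\times(a\times\beta)=\det[x\ a\ \beta]\,\beta$ gives $q_i\times g_i=-(\beta_i^\top\Pi_i\Omega)\beta_i$. Since $g_1^\top\beta_2=h_1$ and $g_2^\top\beta_1=-h_2$, formula (6) becomes

$$
\varphi=(q_2^\top\xi)\,g_1-(q_1^\top\xi)\,g_2 .
$$

Where $\xi=0$, we have $\varphi=0$. Where $\xi\ne0$, (11) gives $\zeta=\alpha\xi$ and $g_i^\top v=-\alpha\,q_i^\top\xi$ for a scalar $\alpha$. Thus $\varphi^\top v\equiv0$, and $v=0$ by Lemma 2.

Now $z$ is a nonzero constant, so $\alpha\ne0$ wherever $\xi\ne0$. It follows that $q_i^\top\xi\equiv0$ and $\varphi\equiv0$, a contradiction.

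*(ii)* By Lemma 2, no nonzero element of $\mathcal P_{8,16}$ vanishes identically along a limit motion. In particular, no limit motion has a constant output. We verify the other hypotheses of Lemma 1(c).

**Step 1: UO.** For each $v$, the function $\varphi^\top v$ belongs to $\mathcal P_{3,1}$. Suppose it is the zero function. Setting $\Omega=a_1$ gives

$$
h_1\,(\beta_2^\top\Pi_2a_1)\,(g_1^\top v)=0\qquad\text{on }\mathbf{SO}(3).
$$

The three factors are analytic on a connected manifold, and the first two are not identically zero. So $g_1^\top v\equiv0$, which means $v\parallel a_1$. Setting $\Omega=a_2$ similarly gives $v\parallel a_2$, so $v=0$. Hence $\varphi$ is PE, and (i) applies.

**Step 2: no twin has $c=0$.** Such a twin is $\hat R=GR$ for a constant rotation $G\ne I_3$. Since $b_1\times b_2\ne0$, we have $G^\top b_i\ne b_i$ for some $i$. Then $a_i^\top R^\top(G^\top b_i-b_i)$ is a nonzero element of $\mathcal P_{1,0}$ that vanishes along the limit motion. This is impossible.

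**Step 3: a polynomial relation for $c\ne0$.** We eliminate the state, as is customary in algebraic identifiability analysis [15]. Put $\kappa:=b_1^\top b_2\in(-1,1)$. Define the following functions of $(R,\Omega)$:

$$
y_i=a_i^\top\beta_i,\quad p_i:=\beta_i^\top(\Omega\times a_i),\quad w_i:=(\Omega+c)\times a_i,\quad \nu_i:=|w_i|^2,\quad \Gamma_i:=\nu_i(1-y_i^2)-p_i^2,
$$

$$
B_i^\pm:=\nu_iy_ia_i+p_iw_i\pm\sqrt{\Gamma_i}\;\Pi_i(\Omega+c),
$$

$$
f_c:=\prod_{\sigma,\sigma'\in\{+,-\}}\Big((B_1^{\sigma})^\top B_2^{\sigma'}-\kappa\,\nu_1\nu_2\Big).
$$

The square roots may be complex. The product is even in each of them, so $f_c$ is a real polynomial. Count $\sqrt{\Gamma_i}$ as having degree $(1,1)$ in $(R,\Omega)$. Each $B_i^\pm$ then has degree at most $(1,2)$, so $f_c\in\mathcal P_{8,16}$.

Let $(\hat R,c)$ be a twin, and put $\hat\beta_i:=\hat R^\top b_i$. Equality of the outputs and of their derivatives gives $a_i^\top\hat\beta_i=y_i$ and $w_i^\top\hat\beta_i=p_i$.

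The vectors $a_i$, $w_i$ and $\Pi_i(\Omega+c)$ are mutually orthogonal, and the last two have squared norm $\nu_i$. Since $|\hat\beta_i|=1$, it follows that $\nu_i\hat\beta_i\in\{B_i^+,B_i^-\}$. This is also true when $\nu_i=0$. Because $\hat\beta_1^\top\hat\beta_2=\kappa$, the function $f_c$ vanishes along the limit motion.

**Step 4: $f_c$ is not the zero function when $c\neq0$.** Suppose it is. Since $a_1\times a_2\ne0$, we may exchange indices so that $\Pi_2c\ne0$. Fix a unit vector $\ell\perp a_1$, set $\Omega=\epsilon\ell$, and let $\epsilon\downarrow0$. For small $\epsilon>0$, both $\nu_i$ are positive. The unordered pair $\{B_i^\pm/\nu_i\}$ converges to a pair $\{\gamma_i^\pm\}$, where

$$
\gamma_i^\pm=y_ia_i\pm\sqrt{1-y_i^2}\,\frac{\Pi_ic}{|\Pi_ic|}\quad\text{if }\Pi_ic\ne0,\qquad
\{\gamma_1^\pm\}=\{\beta_1,H\beta_1\}\quad\text{if }\Pi_1c=0,
$$

and $H:=I_3-2\ell\ell^\top$. Divide $f_c$ by $(\nu_1\nu_2)^4$ and pass to the limit. For every $R$, some choice of signs then satisfies

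$$
(\gamma_1^\sigma)^\top\gamma_2^{\sigma'}=\kappa. \tag{12}
$$

Fix $\beta_2$. This fixes the unit vectors $\gamma_2^\pm\in\operatorname{span}\{a_2,c\}$, while $\beta_1$ is free on the circle $\mathcal K:=\{\beta\in\mathbb S^2:\beta^\top\beta_2=\kappa\}$.

*Case $\Pi_1c\ne0$.* Choose $\beta_2\ne\pm a_1$ with $c^\top\gamma_2^\pm\neq0$. The last requirement excludes at most two values of $y_2$. The function $y_1$ takes infinitely many values on $\mathcal K$. By (12), one of $\gamma_2^\pm$ therefore has the same inner product with infinitely many points of the unit circle of $\operatorname{span}\{a_1,c\}$. It is then orthogonal to that plane, and in particular to $c$. This is a contradiction.

*Case $\Pi_1c=0$.* Choose $\beta_2$ outside the planes $\operatorname{span}\{a_2,c\}$ and $H\operatorname{span}\{a_2,c\}$. By (12), one of the four unit vectors $\gamma_2^\pm$, $H\gamma_2^\pm$ has the same inner product with infinitely many points of $\mathcal K$. It therefore equals $\pm\beta_2$. This contradicts the choice of $\beta_2$.

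Steps 2–4 exclude all twins, so Lemma 1(c) gives UGO. ∎

### F. Proof of Theorem 4

**Step 1: a family of unobservable motions.** Choose body coordinates with $a_1=e_1$ and $a_2=(\cos\chi,\sin\chi,0)$, where $\sin\chi\ne0$. Since $b_1\times b_2\ne0$, for every small $\eta>0$ there are inertial coordinates with $b_1\perp e_3$ and $b_2=(\cos\eta,0,\sin\eta)$. Put $\epsilon:=\tan\eta$.

Let $z(t)$ be a smooth, closed, unit-speed curve in the planar sector $\{z_3=0,\ |z_1|<z_2\}$. Self-intersections are allowed. Write $\dot z=(\cos\vartheta,\sin\vartheta,0)$ and $\tau:=z_1/z_2$. For a roll angle $\psi(t)$, set

$$
R:=Z(\vartheta)\exp(\psi e_1^\times),\qquad\text{so that}\qquad \Omega=(\dot\psi,\ \dot\vartheta\sin\psi,\ \dot\vartheta\cos\psi). \tag{13}
$$

Then $(z,e_1)$ solves (2). The first output vanishes, because $Ra_1$, $b_1$ and $z$ lie in $e_3^\perp$. The vector $z\times b_2$ is a nonzero multiple of $(\epsilon,-\epsilon\tau,-1)$, so the second output vanishes exactly when

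$$
\sin\chi\sin\psi=\epsilon\big[(\cos\vartheta-\tau\sin\vartheta)\cos\chi-(\sin\vartheta+\tau\cos\vartheta)\sin\chi\cos\psi\big]. \tag{14}
$$

Substitute $\psi=\epsilon g$ and divide by $\epsilon$. At $\epsilon=0$, the resulting equation has the nondegenerate solution

$$
g_0(\tau,\vartheta)=\frac{\cos(\vartheta+\chi)-\tau\sin(\vartheta+\chi)}{\sin\chi}.
$$

For small $\epsilon$, the implicit function theorem gives a smooth solution $g_\epsilon$ on $[-1,1]\times(\mathbb R/2\pi\mathbb Z)$, with $g_\epsilon\to g_0$ in $C^2$. The Jacobian determinant of $(g_0,\partial_\vartheta g_0)$ with respect to $(\tau,\vartheta)$ is $-\tau/\sin^2\chi$.

Fix $\epsilon>0$ so small that, for $\Psi:=\epsilon g_\epsilon$, the Jacobian determinant of $(\Psi,\partial_\vartheta\Psi)$ is nonzero at $(\tfrac12,0)$. With $\psi=\Psi(\tau,\vartheta)$, every curve $z$ as above gives a smooth periodic motion that is not UO.

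**Step 2: richness.** Suppose the curve passes through $(\tau,1,0)$ with heading $\vartheta$ and curvature $\varrho=\dot\vartheta$. At that instant,

$$
\psi=\Psi,\qquad \dot\psi=(\cos\vartheta-\tau\sin\vartheta)\,\partial_\tau\Psi+\varrho\,\partial_\vartheta\Psi .
$$

At $(\tau,\vartheta)=(\tfrac12,0)$, the Jacobian determinant of $(\tau,\vartheta,\varrho)\mapsto(\psi,\dot\psi,\varrho)$ is affine in $\varrho$ with nonzero slope. It is therefore nonzero for large $\varrho$. By (13), the variables $(\varrho,\psi,\dot\psi)$ are cylindrical coordinates for $\Omega$. The values of $\Omega$ obtainable with $\varrho>0$ thus contain an open set.

Choose finitely many points of this set such that no nonzero polynomial of degree at most $N$ vanishes at all of them. Take short arcs with the corresponding positions, headings and curvatures, and join them inside the sector into a smooth closed curve parametrized by arc length. The resulting periodic motion is $(0,N)$-rich.

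**Step 3: attitude-UO.** The limit motions are time shifts of the motion itself. Suppose $(z_*,0)$ is silent, with $z_*\ne0$ constant. The vector $Ra_1\times b_1$ is parallel to $e_3$ and is not identically zero, so $z_*\perp e_3$.

On an arc of positive curvature, there is a subinterval on which $z$ is not parallel to $z_*$. Since $b_2\notin e_3^\perp$, vanishing of the second output for both $z$ and $z_*$ gives

$$
Ra_2\in\operatorname{span}\{z,b_2\}\cap\operatorname{span}\{z_*,b_2\}=\operatorname{span}\{b_2\}
$$

on this subinterval. Hence $\cos\chi=(Ra_1)^\top Ra_2=\pm\cos\eta\cos\vartheta$ there. This is impossible, because $\vartheta$ is strictly increasing. Lemma 1(a) gives attitude-UO. ∎
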